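# The Boolean Solution Problem with Unary or Guarded Unknowns over Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean solution problem asks for formulas that make a given first-order formula valid when they are substituted for its unknown predicates. We study it over the relational structures, finite or infinite, whose Gaifman graphs have all their finite subgraphs in a given minor-closed class. The unknowns are unary or guarded by a known predicate. Quantifiers are unrestricted, both in the problem and in its solutions. We prove that solvability is decidable if and only if the class excludes a forest, that is, has bounded pathwidth. In that case every unsolvable problem can be traced back to the symmetries of one finite structure. If the class contains all forests, one unary unknown suffices for undecidability. The same reduction shows undecidability for monadic logic with equality and one unary function, and for monadic logic without equality and with two unary functions.

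## 1 Introduction

The algebra of logic considered three tasks: deciding validity, eliminating an unknown, and solving for an unknown. The last is Schröder's *Auflösungsproblem*, which Behmann [3] extended to relational monadic formulas. Wernhard [21] formulates it for predicate logic: given $F[\boldsymbol p]$, find formulas $\boldsymbol G$ such that $F[\boldsymbol G]$ is valid. Much of the classical theory carries over, including the passage from a particular solution to a most general one. The existence criterion does not. A propositional problem is solvable as soon as $\exists\boldsymbol p\,F$ is valid, whereas for first-order problems the general method that remains is to enumerate candidates.

Positive results have mostly come from restricting the formulas. There are decision methods for quantifier-free problems [8] and for affine problems [14], a fixed-point theorem for Horn problems [13], and a method that extracts witnesses from resolution derivations [1].

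Here we restrict the structures instead. Relational monadic formulas speak about structures whose Gaifman graph has no edges, and we ask how much graph structure can be added. For elimination and validity the answer is known for minor-closed classes of finite graphs. We determine it for the solution problem, where, as in [21], validity refers to infinite structures too.

| Task | Possible if and only if the class excludes |
|---|---|
| Eliminating monadic second-order quantifiers | a path [9] |
| Deciding solvability for unary or guarded unknowns | a forest (Theorem 4) |
| Deciding monadic second-order validity | a planar graph [20] |

The main work is the decidability proof. The usual automata methods do not apply directly, because a solution has no access to a path decomposition. It must respect all symmetries of a structure, including approximate ones, and no bound on its quantifier rank is given. We replace parts of a counterexample, selected in a definable way, by infinite periodic parts. These are then abbreviated by new relation symbols. The result is another solution problem whose counterexamples are simpler, and after finitely many such steps there is a finite counterexample.

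The closest positive result is due to Salo and Törmä [19], who decide whether a block map between sofic shifts has a right inverse. In our terms this concerns local labelings of two-way infinite directed paths. The separate treatment of periodic and aperiodic stretches, and the use of Ramsey's theorem, have their counterparts there. Unavoidable sets of replaceable subgraphs are familiar from graph reduction [2]. In addition we have to handle vertices of unbounded degree, automorphisms, and periodic parts nested within each other.

The undecidability proof is short and builds on known ideas. Wolter and Zakharyaschev [22] use an unknown to point out a defect of a model. We take from Pawlowski's proof for the modal logic K [15] the idea that this defect is a violated relation of a monoid presentation. What we add is a way to prevent first-order formulas from using the ancestors of a tree node. A related undecidability result for distributed algorithms on trees is [23].

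Section 2 fixes notation and Sect. 3 states the results. Undecidability is proved in Sect. 4. Section 5 introduces derived problems, Sects. 6 and 7 show that counterexamples pass to them, and Sect. 8 gives the decision method. Section 9 concludes.

## 2 Notation and Preliminaries

### 2.1 Notational Conventions

We use first-order logic with equality over finite relational vocabularies. Structures may be infinite. The empty structure is admitted in auxiliary constructions, and input sentences are taken to be true in it.

The elements of a structure are its *vertices*. A *fact* is a relation symbol together with a tuple in its relation. Vertices and facts are called *items*. Graph terminology refers to the Gaifman graph, in which distinct vertices are adjacent if they occur in a common fact. We write $\partial X$ for the set of neighbors of $X$ outside $X$. Two sets are *apart* if they are disjoint and no edge joins them.

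A *labeling* maps the items to a fixed finite set of labels. A labeled structure is regarded as a structure with additional predicates for the labels. The labeling is *definable* if these predicates are first-order definable without parameters. Equivalence up to quantifier rank $q$ is written $\equiv_q$. We assume $q\ge1$.

### 2.2 Pieces and Locality

A *piece* $P$ is a structure with a finite set $\partial P$ of *boundary* vertices such that every fact contains a non-boundary vertex. The non-boundary vertices are called *inner* and form the *interior*. Labelings of pieces leave the boundary vertices unlabeled, and $\equiv_q$ treats these vertices as constants. When pieces are compared, boundary vertices that occur in no fact may be added or dropped.

If $X\subseteq M$ and $\partial X$ is finite, then $M\langle X\rangle$ is the piece with interior $X$, boundary $\partial X$, and all facts of $M$ that meet $X$. An *occurrence* of $P$ in $M$ is an isomorphism of pieces from $P$ onto some $M\langle X\rangle$.

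An *$r$-ball over* a finite set $A$ is a ball of radius $r$ in the graph with $A$ removed, equipped with all facts on its vertices and $A$. Isomorphisms of such balls preserve the center and fix $A$ pointwise. We use three standard results. The last two reduce to their usual forms by coding the facts that involve $A$ with new relation symbols.

- **Composition.** Let any number of pairwise apart sets $X$ with finite $\partial X$ be given in a labeled structure $M$. Replacing each $M\langle X\rangle$ by a $\equiv_q$-equivalent labeled piece preserves $\equiv_q$. This follows by playing the Ehrenfeucht game separately on each part.
- **Hanf locality** [10]. For all $q,d$ there are $r,\theta$ with the following property. Two labeled pieces with the same boundary, whose inner vertices have degree at most $d$, are $\equiv_q$-equivalent if each type of $r$-ball over the boundary occurs equally often in both, or at least $\theta$ times in both.
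- **Gaifman locality** [12]. For each formula there is an $r$ such that the formula does not distinguish two tuples of a structure whose $r$-balls over some finite set $A$ are isomorphic.

We also use that the monadic second-order (MSO) theories of $(\mathbb N,<)$ and $(\mathbb Z,<)$ are decidable [5]. A structure is *equational* if it is generated from a finite one by a deterministic hyperedge replacement grammar. Given the grammars, MSO truth in an equational structure is decidable [6], and so is isomorphism of two equational structures with finitely many distinguished vertices [7].

### 2.3 Pathwidth

The pathwidth of an infinite graph is the supremum of the pathwidths of its finite subgraphs. The following two facts are standard.

**Proposition 1 (Tripods).** *Suppose a graph has three disjoint connected subgraphs of pathwidth at least $k$, any two of which are joined by a path that avoids the third. Then its pathwidth exceeds $k$.*

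*Proof.* We may assume the graph is finite. In a path decomposition of width $k$, each of the three subgraphs contains a whole bag. The middle one of these bags meets every path between the other two, contrary to the assumption. ∎

**Proposition 2 (Intervals).** *Let a graph have pathwidth at most $w$.*

1. *Its vertices $v$ can be assigned closed intervals $I(v)$ of a linear order such that adjacent vertices have intersecting intervals and no $w+2$ intervals intersect pairwise. For each convex set $J$, at most $2w+2$ intervals meet $J$ without being contained in it.*
2. *Every infinite set $S$ with finite $\partial S$ has an infinite subset $S'$ with $|\partial S'|\le 2w+2$.*

*Proof.* (1) For finite graphs the assignment is a path decomposition, and the general case follows by compactness. The intervals that meet $J$ and extend beyond it on a given side intersect pairwise.

(2) Removing the endpoints of the intervals of $\partial S$ cuts the order into finitely many convex sets. Only finitely many intervals contain a removed point. So one of these convex sets $J$ contains $I(v)$ for infinitely many $v\in S$. Let $S'$ consist of these $v$. The interval of a vertex in $\partial S'$ meets $J$ and is not contained in it. ∎

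## 3 The Solution Problem over a Class of Structures

### 3.1 Formal Setting and Main Results

**Definition 3 (Solution over a Class).** Let $F[\boldsymbol p]$ be a first-order sentence over a vocabulary $L$ and unknown predicates $\boldsymbol p$. An unknown $p$ is *guarded* if there is a symbol $R\in L$ such that $p$ occurs only in subformulas $R(\boldsymbol x)\land p(\boldsymbol x)$. A *solution over* a class $\mathcal K$ of $L$-structures is a sequence $\boldsymbol G$ of first-order $L$-formulas, with no free variables other than the arguments of the respective unknown, such that $F[\boldsymbol G]$ holds in all members of $\mathcal K$.

A finite background theory can be included as an antecedent of $F$. For a class $\mathcal C$ of finite graphs, a *solution over $\mathcal C$* is a solution over the class of all $L$-structures whose Gaifman graphs have all their finite subgraphs in $\mathcal C$.

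**Theorem 4 (Dichotomy).** *Let $\mathcal C$ be a minor-closed class of finite graphs.*

1. *If $\mathcal C$ excludes some forest, it is decidable whether a given $F[\boldsymbol p]$ with unary or guarded unknowns has a solution over $\mathcal C$. A solution can be computed if one exists.*
2. *If $\mathcal C$ contains all forests, this is undecidable, even for one unary unknown and a fixed vocabulary of one binary and several unary predicates.*

We prove part 1 in a more general form.

**Definition 5 (Admissible Class).** For pieces with the same boundary, write $P\approx P'$ if replacing one by the other never changes whether a structure belongs to $\mathcal K$. The class $\mathcal K$ is *admissible* if

1. a structure is in $\mathcal K$ if and only if all its finite induced substructures are, and
2. for each finite boundary, $\approx$ has finitely many classes on the pieces, finite or infinite, with that boundary.

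**Theorem 6 (Decidability).** *There is an algorithm that takes an MSO sentence defining an admissible class $\mathcal K$ of bounded pathwidth and a sentence $F[\boldsymbol p]$ with unary or guarded unknowns. It outputs a solution over $\mathcal K$ or reports that there is none.*

This implies Theorem 4(1). A minor-closed class that excludes a forest has bounded pathwidth [17] and is given by finitely many excluded minors [18]. Excluding these is an MSO condition, also for infinite structures, and depends only on finite substructures. Every MSO-definable class satisfies condition 2, by composition for MSO.

Once a solution $\boldsymbol G$ is known, the formulas $(G_i\land\lnot F[\boldsymbol t])\lor(t_i(\boldsymbol x)\land F[\boldsymbol t])$ with fresh predicates $\boldsymbol t$ represent all solutions. This is the rigorous solution of [21, Sect. 6.2].

### 3.2 View as Absence of Obstructions

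A valuation of unary and guarded unknowns amounts to a labeling, where the label of an item lists the unknowns true of it. From now on a *problem* is a pair $(F,\mathcal K)$ of a sentence about labeled structures and an admissible class.

**Definition 7 (Obstruction).** An *obstruction* for $(F,\mathcal K)$ is a member of $\mathcal K$ in which no definable labeling satisfies $F$.

**Proposition 8 (Solutions and Obstructions).** *The obstructions are closed under elementary equivalence. There is a solution over $\mathcal K$ if and only if there is no obstruction.*

*Proof.* The class $\mathcal K$ is axiomatized by forbidding finite induced substructures. The obstructions are the models of these axioms and of all sentences $\lnot F[\boldsymbol G]$. A solution clearly excludes obstructions. If there is no obstruction, compactness gives $\boldsymbol G_1,\dots,\boldsymbol G_n$ such that $\bigvee_i F[\boldsymbol G_i]$ holds in $\mathcal K$. The case distinction that selects the first $\boldsymbol G_i$ satisfying $F$ is a solution. This is the EHW-combination of [8] and [21, Sect. 7.3]. ∎

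## 4 Undecidability on Forests

Fix a finitely presented monoid with undecidable word problem [16] and generators $a_1,\dots,a_m$. By adding a free generator if necessary, assume that $3$ does not divide $m$.

The vocabulary has an edge relation and unary predicates for three *depth labels*, for $m$ *phases*, for a mark *side*, and for a set $b$. A *child* of $x$ is a neighbor whose depth label follows that of $x$ modulo 3. Let $T$ say:

- Every vertex has exactly one depth label and one phase.
- Every vertex $x$ has exactly one child $n(x)$ without the mark *side* and exactly one child $s(x)$ with it.
- The phase of $n(x)$ follows that of $x$ modulo $m$.

Put $x\cdot a_i=s(n^j(x))$, where $0\le j<m$ and $n^j(x)$ has phase $i$. Extend this to words, and put $uX=\{x\mid x\cdot u\in X\}$. Call $X$ *stable*, written $\mathrm{St}(X)$, if $x\in X\Leftrightarrow n(x)\in X$ for all $x$. For words $u,v$ let $F_{u,v}[p]$ be the first-order sentence

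$$T\land \mathrm{St}(b)\land ub\ne vb\;\to\;\mathrm{St}(p)\land\Big(\bigvee_i\lnot\mathrm{St}(a_ip)\;\lor\bigvee_{(y,y')} yp\ne y'p\Big),$$

where $(y,y')$ ranges over the defining relations.

**Proposition 9 (Reduction of the Word Problem).** *If $u=v$ in the monoid, then $F_{u,v}$ has a solution over all structures. Otherwise it has an obstruction that is a tree of maximum degree 3.*

*Proof.* An obstruction satisfies the antecedent. Its definable stable sets are closed under each $a_i$ and satisfy $yX=y'X$ for all defining relations. So the monoid acts on these sets, and $b$ is one of them. Since $ub\ne vb$, we have $u\ne v$ in the monoid. The first claim follows by Proposition 8.

Now let $u\ne v$. Take the infinite binary tree with children $n(x)$ and $s(x)$, and give each vertex a *value* in the monoid. The root has value $1$ and phase $1$. If $x$ has value $g$ and phase $i$, then $n(x)$ has value $g$ and the next phase, while $s(x)$ has value $ga_i$ and phase $1$. Assign depth labels and marks so that $T$ holds, and let $b$ be the set of vertices of value $u$. Then $b$ is stable and the root lies in $ub\setminus vb$.

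Let $X$ be definable and stable, and let $x,x'$ have the same value. As $3$ and $m$ are coprime, there are arbitrarily large $i,j$ such that $n^i(x)$ and $n^j(x')$ have the same phase and depth label. If $i,j>r$, their $r$-balls are isomorphic. Gaifman locality and stability give $x\in X\Leftrightarrow x'\in X$.

Thus membership in $X$ depends only on the value. It follows that each $a_iX$ is stable and that $yX=y'X$ for all defining relations. So no definable set satisfies $F_{u,v}$. ∎

This proves Theorem 4(2). It also applies to two extensions of Behmann's class for which validity is decidable [4].

**Corollary 10 (Monadic Logic with Functions).** *Solvability over all structures is undecidable for sentences with one unary unknown, unary known predicates, and either (a) equality and one unary function, or (b) two unary functions and no equality. In case (b) the solutions may be required to be equality-free.*

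*Proof.* For (a), replace the edge relation by $x\ne y\land(f(x)=y\lor f(y)=x)$. In the tree, let $f$ be the parent function, fixing the root. For (b), take $n$ and $s$ as function symbols and keep only the phase conditions in $T$. All these functions are definable in the tree, so it remains an obstruction. The first half of the proof works also when only equality-free definitions are considered. ∎

## 5 Derived Solution Problems

In Sects. 5–7 we fix a problem $(F,\mathcal K)$ with vocabulary $L$ and quantifier rank at most $q$.

### 5.1 Gadgets and Their Patterns

A *layered structure* consists of a finite set $A$ of *apexes* and finite nonempty *layers* $D_i$, indexed by an interval of $\mathbb Z$. Every fact contains a non-apex vertex and lies within some $A\cup D_i\cup D_{i+1}$. After enumerating each layer, we identify the structure with the word whose $i$th letter is the structure on $A\cup D_i\cup D_{i+1}$. A *level automorphism* is an automorphism that maps $A$ and each layer onto itself.

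If the first and last layers of a finite word $e$ carry the same structure together with $A$, we can form $e^n$, $e^\omega$ and $e^{\mathbb Z}$. For a layered structure $u$, let $[u]$ be the piece whose boundary consists of $A$ and the first and last layers, as far as these exist. Facts without an inner vertex are dropped.

**Definition 11 (Gadget, Tame Labeling).** Let $e$ be such a word in which every apex occurs in a fact. A *gadget* $\kappa$ is the *ray* $[e^\omega]$ or the *line* $[e^{\mathbb Z}]$. Of the first layer of a ray we keep only the vertices that occur in its facts, the *ports*. Let $G_\kappa$ be the group induced on $\kappa$ by the level automorphisms of $e^\omega$ or $e^{\mathbb Z}$, respectively. Put $z_\kappa=[e^{\mathbb Z}]$.

A labeling of $z_\kappa$ is *periodic* if it is invariant under the shift by one copy of $e$. It is the *limit* $\lim\mu$ of a labeling $\mu$ of $\kappa$ if it is periodic and agrees with $\mu$ on all items, in the case of a line, or on all but finitely many, in the case of a ray.

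We call $\mu$ *tame* if $\mu\circ g$ has a limit for every $g\in G_\kappa$, and $\mu\circ g=\mu$ whenever $g$ fixes the boundary pointwise.

The action of $g$ on tame labelings thus depends only on its restriction to the boundary.

**Proposition 12 (Patterns).** *For each gadget $\kappa$ one can compute a finite $G_\kappa$-invariant set $\Pi_\kappa$ of tame labelings, called patterns, with the following property. There is a $G_\kappa$-equivariant map $\mu\mapsto\hat\mu$ from the tame labelings to $\Pi_\kappa$ such that $\hat\mu\equiv_q\mu$ and $\lim\hat\mu=\lim\mu$.*

*Proof.* Labelings and level automorphisms are infinite words over finite alphabets. Tameness, limits, stabilizers and $q$-types can be described by MSO formulas on these words. For a line we can therefore compute the finite set of all tame labelings.

For a ray, let $\Pi^k$ consist of the tame $\mu$ such that every $\mu\circ g$ agrees with its limit beyond the $k$th copy of $e$. These sets are finite and invariant, and they exhaust the tame labelings. There are only finitely many triples of a $q$-type, a limit and the stabilizer of a tame labeling. So some $\Pi^k$ realizes all triples that are realized at all. For given $k$ this is an MSO statement about $(\mathbb N,<)$, and hence such a $k$ can be found.

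Take $\Pi_\kappa=\Pi^k$. Map one member of each orbit to a pattern with the same triple, and extend equivariantly. ∎

### 5.2 Abbreviating Gadgets by Facts

Let a finite list of gadgets be given. For each $\kappa$ introduce a new relation symbol $R_\kappa$ of arity $|\partial\kappa|$, which may be $0$. We regard its tuples as maps $a$ defined on $\partial\kappa$. A structure $N$ for the extended vocabulary is *well-formed* if each $R_\kappa$ consists of injective maps and is closed under $a\mapsto a\circ g$ for $g\in G_\kappa$.

The $L$-structure $\operatorname{ext}(N)$ is obtained as follows. For each $G_\kappa$-orbit of injective maps contained in $R_\kappa$, attach one new copy of $\kappa$ along a member of the orbit. Then remove all $R_\kappa$-facts. Up to isomorphism over $N$, the result does not depend on the chosen members.

**Definition 13 (Derived Problem).** Let a finite list of gadgets and a finite set $\mathcal Q$ of finite $L$-pieces be given. The *derived problem* $(F',\mathcal K')$ has $\mathcal K'=\{N\mid\operatorname{ext}(N)\in\mathcal K\}$. The sentence $F'$ says the following. If $N$ is well-formed and no member of $\mathcal Q$ occurs in $N$, then the vertices and $L$-facts carry labels of the original problem, each fact $R_\kappa(a)$ carries a pattern $\mu_a\in\Pi_\kappa$, and:

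- **(D1)** $\mu_{a\circ g}=\mu_a\circ g$ for all $g\in G_\kappa$.
- **(D2)** For all facts $R_\kappa(a)$ and $R_{\kappa'}(a')$, possibly equal, and every isomorphism $g\colon z_\kappa\to z_{\kappa'}$ with $a'\circ g=a$ on the apexes, $\lim\mu_a=(\lim\mu_{a'})\circ g$.
- **(D3)** $\operatorname{ext}(N)$ satisfies $F$ when each gadget copy is labeled by its pattern.

Note that the interior of an occurrence of an $L$-piece in $N$ meets no $R_\kappa$-fact.

**Example 14 (An Obstruction Becomes Finite).** Let $\mathcal C$ be the class of disjoint unions of paths. Let $F$ say that if the edge relation is an asymmetric partial injection, then $p$ alternates along its edges. Then $\exists p\,F$ holds in all structures over $\mathcal C$, and there is no finite obstruction. Let $\kappa$ be the two-way infinite directed path, with one vertex per period and no apexes. Its patterns are constant on vertices. So the empty structure with the nullary fact $R_\kappa$ is an obstruction for the derived problem.

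**Proposition 15 (Translation).** *The class $\mathcal K'$ is admissible, and $F'$ can be computed as a first-order sentence. Moreover, first-order statements about $\operatorname{ext}(N)$ translate effectively into first-order statements about well-formed $N$. Their arguments may be vertices of $N$ or specified vertices of the gadget copy belonging to a fact $R_\kappa(a)$. The same holds with labels, provided (D1) is satisfied.*

*Proof.* The structure $\operatorname{ext}(N)$ is the directed union of its induced substructures $\operatorname{ext}(N_0)$ with $N_0\subseteq N$ finite. All tuples in an orbit have the same vertices, so $\operatorname{ext}$ commutes with replacing pieces. Both conditions of admissibility follow.

For the translation, expand $N$ by relations $C$ that select one tuple from each orbit, including $a$ if it is among the arguments. Then $\operatorname{ext}(N)$ is interpretable in the disjoint union of $(N,C)$ and the gadgets. A gadget expanded by its patterns and finitely many constants has a decidable theory, by [5]. The Feferman–Vaught theorem [11] effectively gives a formula $\psi(C)$ about $(N,C)$. Its truth does not depend on the selection. Thus, under the stated assumptions on $N$,

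$$C\text{ is a selection}\land\psi(C)\;\models\;C'\text{ is a selection}\to\psi(C').$$

A Craig interpolant is the required translation. It can be found by proof search. In particular, (D3) is first-order in the presence of (D1).

Condition (D2) depends only on the two gadgets, their patterns and a bijection between their apexes. By periodicity, it fails if and only if an isomorphism extending this bijection matches two differently labeled items taken from one fixed period of each line. Lines are equational, so these finitely many questions are decidable. ∎

**Proposition 16 (Soundness of Derivation).** *If $N$ is an obstruction for $(F',\mathcal K')$, then $N$ is well-formed, no member of $\mathcal Q$ occurs in $N$, and $\operatorname{ext}(N)$ is an obstruction for $(F,\mathcal K)$.*

*Proof.* The first two claims hold because otherwise every labeling satisfies $F'$. Suppose that $\lambda$ is a definable labeling of $\operatorname{ext}(N)$ that satisfies $F$.

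For a fact $R_\kappa(a)$, identify $\kappa$ with its copy by an isomorphism extending $a$. Let $\nu_a$ be the labeling of $\kappa$ induced by $\lambda$. An automorphism of the copy that fixes its boundary extends to $\operatorname{ext}(N)$, so it preserves $\lambda$. Hence $\nu_a$ is well defined and $\nu_{a\circ g}=\nu_a\circ g$.

Apply Gaifman locality over the apexes of the copy. On a line, $\nu_a$ is periodic. On a ray, it is periodic beyond a depth that depends only on the formulas defining $\lambda$. So the $\nu_a$ are tame and range over a finite set. They also satisfy (D2): if $g$ is as in (D2), sufficiently deep translates of an item $x$ and of $g(x)$ have isomorphic balls over the common apexes.

Each $\nu_a$ is determined by its values on a fixed finite set of items. By Proposition 15, both $a\mapsto\nu_a$ and the restriction of $\lambda$ to $N$ are definable in $N$. Put $\mu_a=\hat\nu_a$. This preserves (D1) and (D2), and (D3) follows by composition. Thus $N$ has a definable labeling that satisfies $F'$, a contradiction. ∎

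## 6 Reducible Pieces

We now describe the finite pieces that will be replaced by gadgets.

### 6.1 Quasi-Lines

**Definition 17 (Quasi-Line).** Let $z$ be a piece with connected interior whose inner vertices have bounded degree. Call its boundary vertices apexes, and write $A=\partial z$. Let $\Gamma$ be its automorphism group, which may permute $A$. Distances are measured in the interior. We call $z$ a *quasi-line* if

1. every inner vertex is within bounded distance of a neighbor of each apex, and
2. there is a quasi-isometry $h$ from the interior to $\mathbb Z$, the *height*, such that for each $g\in\Gamma$ we have $h\circ g=\pm h+s$ for some integer $s$.

It is *periodic* if $h\circ g=h+s$ for some $g\in\Gamma$ and $s\ne0$, and *aperiodic* otherwise.

The set $\{h\ge s\}$ has exactly one infinite component. Let $Y_s^+$ be this component together with the finite components of its complement in the interior. Define $Y_s^-$ likewise from $\{h\le s\}$. These sets are monotone in $s$, and $\Gamma$ permutes them according to its action on heights. Each of them is connected and has a connected complement.

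Since $h$ is a quasi-isometry, we can fix $c$ such that adjacent inner vertices differ in height by at most $c$, and

$$\{h\ge s+c\}\subseteq Y_s^+\subseteq\{h\ge s-c\},$$

and symmetrically for $Y_s^-$.

**Proposition 18 (Invariant Layers).** *For all sufficiently large $m$ and all $s$, the sets $D_i=Y^+_{s+im}\setminus Y^+_{s+(i+1)m}$ make $z$ a layered structure. The layers have bounded size, are connected, and are adjacent to all apexes. Every height-preserving member of $\Gamma$ is a level automorphism. The symmetric statement holds for $Y^-$.*

*Proof.* Only connectedness needs an argument. Consider a vertex of $Y_s^+\setminus Y_{s+m}^+$. If its height is below $s+m/2$, follow a path in $Y_s^+$ towards large heights. Otherwise follow a path in the complement of $Y_{s+m}^+$ towards small heights. In both cases we get within $c$ of height $s+m/2$ without leaving the layer. The vertices at these heights have mutual distances bounded independently of $s$ and $m$. For large $m$ they are therefore connected within the layer. ∎

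**Proposition 19 (Overlapping Occurrences).** *For each finite set $Z$ of inner vertices of a quasi-line $z$ there is a finite set $X\supseteq Z$ of inner vertices with the following properties.*

1. *The number of neighbors in $X$ of each apex exceeds the degree of every inner vertex.*
2. *If $\varphi,\varphi'$ are occurrences of $z\langle X\rangle$ in any structure and $\varphi(Z)\cap\varphi'(Z)\ne\emptyset$, then $\varphi'=\varphi\circ g$ on $Z\cup A$ for some $g\in\Gamma$.*

*Proof.* Property 1 holds for all large $X$. Suppose property 2 fails along an increasing sequence of sets $X$ that exhausts the interior. We may assume that $\varphi(x)=\varphi'(x')$ for the same $x,x'\in Z$ in all these counterexamples.

Occurrences preserve all facts at inner vertices, and by property 1 apexes are recognized by their degree. Hence the maps $\varphi^{-1}\circ\varphi'$ permute $A$ and carry larger and larger balls around $x'$ isomorphically onto balls around $x$. By Kőnig's lemma a subsequence converges to some $g\in\Gamma$. It agrees with one of these maps on $Z\cup A$, a contradiction. ∎

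### 6.2 Three Kinds of Reducible Pieces

**Definition 20 (Reducible Piece).** The *reducible pieces* for $(F,\mathcal K)$, and their gadgets, are given by the following three constructions. We fix one outcome for each $P$ and each $z$.

**Bundles.** Let $P$ be a finite piece whose interior is connected and adjacent to all boundary vertices. Write $tP$ for $t$ copies that share the boundary. Choose $t$ greater than $q$ and than the number of vertices of $P$, such that $tP\approx(nt)P$ for all $n\ge1$. This is possible because $\approx$ is a congruence of finite index. The reducible piece is $tP$. Its gadget is the line with apexes $\partial P$ whose layers are copies of the interior of $P$, with no facts between layers.

**Aperiodic quasi-lines.** Let $z$ be aperiodic. All height-reversing automorphisms then induce the same reflection of $\mathbb Z$. Choose layers by Proposition 18, with $s$ so large that these automorphisms map $\bigcup_{i\ge0}D_i$ into its complement. The letters $a_0a_1\dots$ of this layering come from a finite alphabet.

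There is a factor $e=a_i\dots a_{j-1}$ of length at least 2 with $(a_{i-1},a_i)=(a_{j-1},a_j)$ such that for all $n\ge1$:

- **(A1)** $[e^n]\approx[e]$.
- **(A2)** The level automorphisms of $e$ and of $e^n$ induce the same permutations on the union of $A$, the first layer and the last layer.
- **(A3)** Let $K$ be a set of these permutations. Call a labeling *$K$-invariant* if it is fixed by every level automorphism that induces a member of $K$. Each $K$-invariant labeling of $[e^n]$ is $\equiv_q$-equivalent to a $K$-invariant labeling of $[e]$.

To see this, observe that the existence of a level automorphism inducing a given permutation is an MSO property of finite words. So is the existence of a $K$-invariant labeling of a given $q$-type. These finitely many properties define regular languages. On words of length at least 2, having the same first and last letters and $\approx$-equivalent pieces is also a congruence of finite index. Apply Ramsey's theorem to infinitely many positions, spaced at least 2 apart, with the same pair $(a_{i-1},a_i)$. It gives a factor that is idempotent modulo all these congruences.

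Put $Z=D_i\cup\dots\cup D_j$ and take $X$ from Proposition 19. The reducible piece is $z\langle X\rangle$. Its gadgets are the rays $[e^\omega]$ and $[\bar e^{\,\omega}]$, where $\bar e$ is $e$ read backwards.

**Periodic quasi-lines.** Let $z$ be periodic. Some power of a translating automorphism fixes $A$ pointwise and shifts heights by a number $m$ large enough for Proposition 18. The layerings by $Y^+$ and by $Y^-$ then each present $z$ as $[e^{\mathbb Z}]$ for a single letter $e$. The gadgets are the line $z$, with the first layering, and the rays

$$\kappa^-=z\langle Y^-_\ell\rangle,\qquad \kappa^+=z\langle Y^+_{-\ell}\rangle,$$

where $\ell$ is a multiple of $m$. Up to translation they do not depend on $\ell$. Take $r,\theta$ from Hanf locality, and take $k\ge2$ such that $[e^k]\approx[e^{kn}]$ for both letters $e$ and all $n\ge1$. Choose $\ell$ so large that:

- **(P1)** $\ell>100\,\big(c(r+1)+m(\theta+k)\big)$.
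- **(P2)** Every pattern of $\kappa^-$ agrees with its limit on all items that have a vertex of height below $3\ell/4$, and symmetrically for $\kappa^+$.

Put $Z=\{|h|\le100\ell\}$ and take $X$ from Proposition 19. The reducible piece is $z\langle X\rangle$.

All these gadgets have the following property.

- **(G)** The interior is connected or has infinitely many components, and each component is adjacent to every boundary vertex.

In the aperiodic case this follows from Proposition 18 because any two consecutive letters of $e^{\mathbb Z}$ are also consecutive in $z$.

### 6.3 Unavoidability

**Proposition 21 (Finite Unavoidable Sets).** *For every $w$ there is a finite set $\mathcal Q_w$ of reducible pieces with the following property. In an $L$-structure of pathwidth at most $w$, every infinite set $S$ with finite $\partial S$ contains the interior of an occurrence of a member of $\mathcal Q_w$.*

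*Proof.* Suppose not. By Proposition 2(2), the counterexample to each finite set can be chosen with $|\partial S|\le2w+2$. Compactness then gives a structure $M$ of pathwidth at most $w$ and an infinite set $S$ with finite $\partial S$ in which no reducible piece occurs. Choose such a pair for which the graph induced on $S$ has least pathwidth. Elementary extensions of $(M,S)$ keep all these properties.

*The degrees in $S$ are bounded.* Otherwise we may assume that some $v\in S$ has infinitely many neighbors in $S$. Take an optimal interval representation of $S$ and put $S'=\{u\in S\setminus\{v\}\mid I(u)\subseteq I(v)\}$. By Proposition 2(1), $S'$ is infinite and $\partial S'$ is finite. Its pathwidth is smaller than that of $S$, a contradiction.

*The components of $S$ have unbounded size.* Otherwise infinitely many of them give pieces that are isomorphic over the same subset of $\partial S$. Then a bundle occurs.

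*A recurrent limit.* Consider the rooted pieces with boundary $\partial S$ and infinite connected interior all of whose balls over $\partial S$ occur in $M\langle S\rangle$. They form a nonempty compact space under convergence of balls around the root. Choose a minimal nonempty closed subset that is invariant under moving the root.

By minimality, every ball that occurs in a member of this subset occurs within bounded distance of every inner vertex of every member. By compactness, some member $z$ has a two-way infinite geodesic $(y_i)_{i\in\mathbb Z}$ in its interior. Drop its unused boundary vertices. Then $z$ satisfies condition 1 of Definition 17.

*The limit stays close to the geodesic.* Let $k$ be the pathwidth of the interior of $z$. By recurrence, all balls of some radius $r_0$ have pathwidth $k$. Suppose a vertex $x$ has distance $r_0+1$ from the geodesic, with nearest point $y_0$. For large $n$, the $r_0$-balls around $x$, $y_{-n}$ and $y_n$ satisfy the assumptions of Proposition 1, which is impossible. So all inner vertices are within distance $r_0$ of the geodesic. Mapping a vertex to the index of a nearest $y_i$ is therefore a quasi-isometry $\pi$ onto $\mathbb Z$.

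*The height function.* For a large fixed $r_1$, deleting the $r_1$-ball around any $x$ leaves exactly two infinite components $U^-(x)$ and $U^+(x)$. They differ from $\{\pi<\pi(x)\}$ and $\{\pi\ge\pi(x)\}$ by boundedly many vertices. For sets with finite symmetric difference put $[U:V]=|U\setminus V|-|V\setminus U|$, and define

$$h(x)=[U^-(x):U^-(y_0)]-[U^+(x):U^+(y_0)].$$

The fibers of $\pi$ are nonempty and of bounded size, so $h$ is a quasi-isometry. An automorphism $g$ either preserves the two ends or exchanges them. As $[U:V]+[V:W]=[U:W]$, we get $h\circ g=\pm h+h(g(y_0))$.

Thus $z$ is a quasi-line. Every finite piece $z\langle X\rangle$ occurs with its interior in $S$, and one of these is reducible. This is a contradiction. ∎

## 7 Passing an Obstruction to a Derived Problem

**Proposition 22 (Transfer of Obstructions).** *Let $\mathcal Q$ be a finite set of reducible pieces. Let $(F',\mathcal K')$ be derived with $\mathcal Q$ and the gadgets of its members, each with its own symbol. If $(F,\mathcal K)$ has an obstruction $M$, then $(F',\mathcal K')$ has an obstruction.*

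The proof occupies this section. We construct a structure $N$, show that $N\in\mathcal K'$, and show that a definable labeling of $N$ satisfying $F'$ would give one of $M$ satisfying $F$.

### 7.1 The Construction

We treat the members of $\mathcal Q$ one after another. For each, we mark a definable set of vertices of $M$ for deletion and create some new facts. Creating a fact always means creating its whole orbit. At each stage we consider only occurrences whose interior is apart from all vertices marked at earlier stages.

**Bundles.** Consider each map $a$ on $\partial P$ that extends to occurrences of $P$ with at least $t$ different interiors. Mark all these interiors and create $R_\kappa(a)$. The vertices in the image of $a$ have degree at least $t$. So each marked interior is a component of the subgraph of vertices of degree less than $t$, and different interiors are apart. Two maps $a$ that share an interior lie in the same orbit. Each new orbit thus corresponds to one *bundle* of at least $t$ interiors.

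**Aperiodic quasi-lines.** Each occurrence $\varphi$ determines a *site* $\varphi(Z)$, which carries a copy of $e$. If two sites meet, Proposition 19 gives an automorphism $g$ with $g(Z)\cap Z\ne\emptyset$. By the choice of the layers, $g$ preserves heights. So the two sites coincide, and their identifications with $e$ differ by a level automorphism.

Mark the interior of $[e]$ in each site. Create a fact for $[e^\omega]$ at its first layer and a fact for $[\bar e^{\,\omega}]$ at its last layer, both with the apexes of the occurrence. By (A2) and Kőnig's lemma, a level automorphism of $e$ acts on the boundary of either ray like a member of that ray's group. Hence each site creates exactly one orbit for each ray.

**Periodic quasi-lines.** Call the occurrences *charts*. If $\varphi(Z)$ meets $\varphi'(Z)$, then $\varphi'=\varphi\circ g$ on $Z\cup A$, where $h\circ g=\pm h+s$. The sign and the *offset* $s$ are determined by the two charts. For charts with offsets at most $30\ell$ in absolute value relative to a common chart, these changes of the height coordinate compose, since the charts overlap widely.

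Charts with relative offset $0$ are said to have the same *center*. A center has two *sides*. On each side, link it to the nearest other center if that center has offset at most $3\ell$ in absolute value. Linking is symmetric, so the centers form *chains*, which are finite or infinite paths, or cycles. A side without a link is an *exit*. A chain has at most two exits, and all its charts have the same set of apexes.

For each chart $\varphi$, let $s\le0\le s'$ be the offsets of the centers linked to it, with $0$ for an exit. Mark

$$\varphi\big(Y^+_{s-\ell}\cap Y^-_{s'+\ell}\big).$$

The union of these sets along a chain is a *run*.

In the coordinates of any chart, and at heights $|h|\le10\ell$, the result looks as follows. The centers form a set of integers, which the gaps longer than $3\ell$ divide into clusters. A cluster extending from $s$ to $s'$ contributes exactly $Y^+_{s-\ell}\cap Y^-_{s'+\ell}$. The contributions of different clusters are separated in height by more than $\ell-2c$. Apexes are not marked, by Proposition 19(1).

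Consequently, different runs are apart. If the positive side of $\varphi$ is an exit, then at heights between $-\ell/2$ and $3\ell/2$ the run coincides with $\varphi(Y^-_\ell)$. The symmetric statement holds for a negative side. The neighbors of a run are its apexes and the ports at its exits, and different exits have disjoint sets of ports.

For each chart $\varphi$ create the fact $R_z(\varphi|_A)$ for the line. For each exit that is the positive side of some chart $\varphi$, create $R_{\kappa^-}(\varphi|_{\partial\kappa^-})$. For any other exit use $\kappa^+$ in the same way. Charts with the same center and orientation differ by a height-preserving member of $\Gamma$. So each exit creates exactly one orbit.

**The structure $N$.** The bundles, site interiors and runs are pairwise apart. Delete them and add the created facts. The resulting structure $N$ is well-formed and definable in $M$.

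No member of $\mathcal Q$ occurs in $N$. Indeed, every remaining neighbor of a deleted vertex lies in a new fact. An occurrence in $N$ would therefore be an occurrence in $M$ whose interior is apart from all marked vertices. But one of its inner vertices would then have been marked at the stage for that piece.

### 7.2 Membership in the Class

A finite part of $\operatorname{ext}(N)$ meets finitely many gadget copies. For each of them choose a finite deleted piece of $M$:

- for a bundle, $t$ of its copies of $P$;
- for a ray at a site, the piece $[e]$ of that site;
- for a ray at an exit, the segment $[e^k]$ that starts at this exit;
- for a line created by a run, a segment $[e^k]$ at one fixed center of that run.

Any two chosen pieces are equal or have interiors that are apart, by (P1) in the case of runs. Replace them by $(nt)P$, $[e^n]$ and $[e^{kn}]$, respectively. Each replacement respects $\approx$, so the resulting structure is in $\mathcal K$.

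For large $n$ it contains the given finite part as an induced substructure. The initial parts of rays go to the ends of the lengthened segments. The finite parts of lines go into their middles, with gaps between them. Here we use that all lines created by one run are isomorphic over its apexes. Hence $\operatorname{ext}(N)\in\mathcal K$, that is, $N\in\mathcal K'$.

### 7.3 Carrying a Labeling Back

Suppose that $N$ has a definable labeling that satisfies $F'$. By Sect. 7.1, it satisfies (D1)–(D3). Keep its labels on the items common to $M$ and $N$, and label the deleted pieces as follows.

**Bundles.** Label each copy of $P$ attached along $a$ like one layer of $\mu_a$. Tameness and (D1) show that this does not depend on the occurrence used. As $t>q$, the labeled bundle is $\equiv_q$-equivalent to its labeled gadget.

**Sites.** Let $H$ be the group of level automorphisms of $e$. As noted in Sect. 7.1, it acts on pairs $(\mu,\mu')$ of patterns of the two rays. Identify the lines of both rays with $[e^{\mathbb Z}]$. Let $\mathcal P$ be the set of pairs such that in every image under $H$ the two patterns have the same limit. By (D1) and (D2), the pair at each site is in $\mathcal P$.

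We claim that there is an $H$-equivariant map that assigns to each pair in $\mathcal P$ a labeling of $[e]$ which is $\equiv_q$-equivalent to the union of the two labeled rays over $A$.

Let $(\mu,\mu')\in\mathcal P$ have stabilizer $H_0$. Let $K$ be the set of permutations that $H_0$ induces on $A$ and the two end layers. For large $n$, label the first half of $[e^{2n}]$ by $\mu$ and the second half by $\mu'$. The two agree around the middle. By Hanf locality, the result is $\equiv_q$-equivalent to the union of the two rays.

This labeling is $K$-invariant. Let $\beta$ be a level automorphism of $e^{2n}$ that induces a member of $K$. Its action on $A$ and the middle layer continues through $n$ further copies of $e$. By (A2) it can be continued through any finite number of copies, and so through infinitely many by Kőnig's lemma. The restriction of $\beta$ to the first half therefore extends to a level automorphism of $e^\omega$. This extension acts on the boundary like a member of $H_0$, so it fixes $\mu$. The same argument applies to the second half.

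By (A3) there is an equivalent labeling of $[e]$ fixed by $H_0$. Choose one for a representative of each orbit of $\mathcal P$ and extend equivariantly. This proves the claim. Label each site by this map. By equivariance and (D1), the result does not depend on how the site is identified with $e$.

**Runs.** For a chart $\varphi$, let $\nu_\varphi$ be the pattern of $R_z(\varphi|_A)$. If $\varphi'=\varphi\circ g$ on $Z\cup A$, then (D2) gives $\nu_{\varphi'}=\nu_\varphi\circ g$. So assigning the label $\nu_\varphi(x)$ to $\varphi(x)$, for items $x$ within $Z\cup A$, labels each run consistently.

We modify this labeling near the exits. If an exit is the positive side of $\varphi$, its *collar* consists of the items $\varphi(x)$ with $x$ in $\kappa^-$ whose non-apex vertices all have height at least $\ell/2$. Label the collar by the pattern of $R_{\kappa^-}(\varphi|_{\partial\kappa^-})$. Treat the other exits symmetrically. By (D1) this does not depend on the chart, and the description by clusters shows that different collars are disjoint. By (D2) the limit of the ray's pattern is $\nu_\varphi$. By (P2), labels change only at heights of at least $3\ell/4$.

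Compare the labeled run with the union of its at most two labeled rays and one labeled line $\nu_\varphi$. The $r$-balls centered in collars correspond bijectively to those at the same positions in the rays. By (P1), all other $r$-balls on either side are balls of the labeled line. Each ball type of that line occurs at least $\theta$ times on both sides; in the run it does so around any center. Hanf locality gives $\equiv_q$-equivalence.

**Conclusion of the proof.** We have obtained a labeling $\lambda$ of $M$. It is definable, because each new label is read from a finite table, using a definable family of occurrences and the labels of the facts they create.

Replace every bundle and site interior by its labeled gadgets, and every run by its labeled rays and one labeled line. By composition this preserves $\equiv_q$. The result differs from the labeled $\operatorname{ext}(N)$ only in how many copies of a labeled line are attached to a given set of apexes. This number is positive in one structure if and only if it is positive in the other. By Hanf locality, any positive number of copies of a periodically labeled line is $\equiv_q$-equivalent to a single copy.

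So $(M,\lambda)$ satisfies $F$, by (D3). This contradicts the choice of $M$. Hence $N$ is an obstruction, and Proposition 22 is proved. ∎

## 8 The Decision Method

### 8.1 A Decreasing Measure

**Definition 23 (Regions and Depth).** A *region* of a graph is a connected set $C$ with finite $\partial C$. A *1-region* is an infinite region. A *$(d+1)$-region* is a region that contains, for every $n$, $n$ pairwise apart $d$-regions. The *depth* of the graph is the supremum of the $d$ for which it has a $d$-region. It is $0$ if all components are finite.

**Proposition 24 (Bound on the Depth).** *A graph of pathwidth at most $w$ has depth at most $2w$.*

*Proof.* Every 1-region has pathwidth at least 1. It suffices to show that if all $d$-regions have pathwidth at least $k$, then every $(d+2)$-region $C$ has pathwidth greater than $k$.

Take three pairwise apart $(d+1)$-regions $C_1,C_2,C_3$ in $C$. If Proposition 1 does not apply to them, then one of them, say $C_2$, meets all paths in $C$ between the other two. Take a shortest such path, and a $d$-region $B\subseteq C_2$ that avoids it. Since $C_2$ is connected and meets the path, Proposition 1 applies to $C_1,B,C_3$. ∎

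**Proposition 25 (Descent).** *Suppose that all obstructions for $(F,\mathcal K)$ have pathwidth at most $w$ and depth at most $d$, where $d\ge1$. Let $(F',\mathcal K')$ be derived with $\mathcal Q_w$ and its gadgets. Then the obstructions for $(F',\mathcal K')$ have uniformly bounded pathwidth and depth at most $d-1$.*

*Proof.* Let $N$ be such an obstruction. By Proposition 16, $\operatorname{ext}(N)$ has pathwidth at most $w$ and depth at most $d$, and no member of $\mathcal Q_w$ occurs in $N$.

In each gadget copy, contract one interior component to a vertex and delete the others. The resulting graph has pathwidth at most $w$. By (G), each contracted vertex is adjacent to the whole boundary of its gadget. In a path decomposition of a finite part, we may therefore replace each contracted vertex by that boundary. This bounds the pathwidth of $N$ in terms of $w$ and the arities of the $R_\kappa$.

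For a region $C$ of $N$, let $C^+$ be $C$ together with the interiors of all gadget copies whose boundary meets $C$. By (G), $C^+$ is a region of $\operatorname{ext}(N)$. The boundary of a copy is a clique in $N$, so regions that are apart in $N$ give regions that are apart in $\operatorname{ext}(N)$. We show that $C^+$ is a 2-region whenever $C$ is infinite. By induction, $C^+$ is then a $(j+1)$-region whenever $C$ is a $j$-region, which proves the proposition.

Let $C$ be infinite. Then infinitely many of its vertices lie in new facts. Otherwise, removing these vertices would leave an infinite set with finite neighborhood that determines the same piece in $N$ and in $\operatorname{ext}(N)$. By Proposition 21, a member of $\mathcal Q_w$ would occur in $N$.

If infinitely many copies with connected interior are attached to $C$, their interiors are pairwise apart 1-regions in $C^+$.

Otherwise, by (G), infinitely many vertices of $C$ have infinite degree in $C^+$. Take an interval representation of $\operatorname{ext}(N)$. By Ramsey's theorem, infinitely many of these vertices $v$ have pairwise disjoint intervals. For each of them take the component of $v$ in $\{u\in C^+\mid I(u)\subseteq I(v)\}$. By Proposition 2(1), this component has finite neighborhood and contains all but finitely many neighbors of $v$. We again obtain infinitely many pairwise apart 1-regions in $C^+$. ∎

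### 8.2 Finite Certificates of Unsolvability

**Theorem 26 (Finite Obstructions).** *Let $\mathcal K$ be an admissible class of pathwidth at most $w$. Then $(F,\mathcal K)$ has an obstruction if and only if some problem obtained from it by finitely many derivations has a finite obstruction. At most $2w$ derivations are needed.*

*Proof.* The implication from right to left follows from Proposition 16. For the converse, Propositions 22, 24 and 25 give, after at most $2w$ derivations, a problem that has an obstruction $M$ and whose obstructions all have depth $0$. Let $q$ bound its quantifier rank.

The components of $M$ have bounded size. Otherwise some elementary extension of $M$ would be an obstruction with an infinite component. Keep $q$ components of each isomorphism type, or all of them if there are fewer. This gives a finite induced substructure $M_0$, which still belongs to the class.

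A definable labeling of $M_0$ is invariant under automorphisms, so it is preserved by all isomorphisms between components. Copying it to the remaining components gives a definable, $\equiv_q$-equivalent labeling of $M$. Hence $M_0$ is an obstruction. ∎

In a finite structure, the definable labelings are exactly those invariant under automorphisms. Theorem 26 thus says that after the derivations, symmetry alone accounts for unsolvability.

**Algorithm 27 (SOLVE-BY-DERIVATION).**

**Input:** An MSO sentence defining an admissible class $\mathcal K$ of bounded pathwidth, and a sentence $F[\boldsymbol p]$ with unary or guarded unknowns.

**Method:** Interleave two searches.

1. Enumerate sequences $\boldsymbol G$ and proofs of $F[\boldsymbol G]$ from the axioms that forbid the finite structures outside $\mathcal K$ as induced substructures.
2. Enumerate finite sequences of derivations, with arbitrary gadgets and arbitrary sets $\mathcal Q$, together with finite structures $N$ for the last vocabulary. Test whether the iterated expansion $\operatorname{ext}(\cdots\operatorname{ext}(N))$ is in $\mathcal K$ and no automorphism-invariant labeling of $N$ satisfies the last sentence.

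**Output:** The solution $\boldsymbol G$ if the first search succeeds, and "unsolvable" if the second does.

*Proof of Theorem 6.* The derived sentences are computable by Propositions 12 and 15. The iterated expansion of a finite structure is equational: a ray is generated by a rule that adds one copy of $e$ and calls itself, a line by two such rules, and each orbit of $R_\kappa$-facts calls the rule for $\kappa$. So its membership in $\mathcal K$ is decidable, and both searches are effective.

By Proposition 8 and Theorem 26, exactly one of the searches succeeds, and its answer is correct. ∎

This also completes the proof of Theorem 4.

## 9 Conclusion

For unary and guarded unknowns, bounded pathwidth is the exact limit of decidability of the solution problem among minor-closed classes. The problem therefore stays decidable well beyond the classes that admit elimination of monadic quantifiers. It becomes undecidable on forests, where validity is still decidable. On the decidable side, Theorem 26 takes the place of the classical existence criterion.

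Several questions are not settled here. The decision method comes with no complexity bound. The proof uses infinite obstructions and does not cover validity in finite structures only. Solutions may use all known predicates but no individual parameters. So restrictions on the vocabulary of solutions, elimination witnesses, and the relaxed substitutibility of [21, Sect. 7.4] each need further arguments.
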